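\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf The Optimal Rate of Subgradient-Push\\ Follows from a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Liu showed that subgradient-push attains the single-agent rate $O(1/\sqrt T)$ over time-varying directed graphs. This paper gives a short, self-contained proof of their theorem and of its finite-time refinements. Earlier proofs combine a convergence theorem for matrix products, a uniform lower bound on the push-sum weights, and a perturbation analysis of a quotient. One telescoping estimate replaces all three. It also lowers the worst-case network constant to roughly the square root of its previous value.
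\end{abstract}

\section{Introduction}

Push-sum \cite{push,weighted} computes an average over a directed network by running two copies of a column stochastic iteration and dividing one by the other.\footnote{A matrix is column stochastic if each of its columns is a probability vector.} Nedi\'c and Olshevsky \cite{nedic} combined it with the distributed subgradient method of \cite{ozdaglar}. For the resulting algorithm, subgradient-push, they obtained the rate $O(\ln t/\sqrt t)$ with stepsize $1/\sqrt t$. Lin and Liu \cite{source} proved that $T$ steps of size $1/\sqrt T$ give an error of $O(1/\sqrt T)$, matching the single-agent method.

The difficulty in these results is to bound the disagreement among the agents. The argument of \cite{nedic} has three parts. Products of the weight matrices are shown to approach a moving rank-one matrix at a geometric rate $\mu$. The push-sum weights are shown to stay above a constant $\eta$. The numerator and denominator of each agent's estimate are then expanded around the rank-one matrix. The proof in \cite{source} imports the first two parts, repeats the third, and adds an absolute probability sequence for an auxiliary row stochastic chain; see also \cite{tool}. The most direct proof we know, in \cite{hetero}, shortens this addition but retains all three parts. Since $\eta$ and $\mu$ are estimated separately, the bounds contain a product of two exponentially large factors. Such a product persists in recent work on stochastic gradient-push \cite{nguyen}.

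We instead follow one row of the matrix product backward in time. Over a fixed number of steps, its smallest entry rises by at least a fixed fraction of the row's spread. That entry starts at zero and ends at the agent's weight divided by $n$. The sum of all the spreads is therefore at most a constant times the weight. This is the very weight by which push-sum divides, so it cancels, and no lower bound on it is needed. Neither is a limiting matrix or an auxiliary chain.

Several ingredients are old. Positivity of long products and the rise of the smallest entry under averaging are classical; see \cite[Lemmas 2 and 3]{survey}. Comparing the entries of a row with their mean goes back, for unperturbed push-sum, to \cite{push,weighted}, and relative estimates for ratio consensus also appear in \cite{gerencser}. The descent inequality for the network average is that of \cite{ozdaglar,nedic}, and we split a sum at its midpoint as in \cite{source}. What is new, to our knowledge, is the summed relative estimate in Proposition~\ref{prop:key} and its use in place of the three-part argument. The only results we quote without proof are two textbook facts about subdifferentials.

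\section{Subgradient-Push}

Let $\mathcal V=\{1,\dots,n\}$ be a set of $n\ge2$ agents.\footnote{For $n=1$ there is no disagreement, and the proofs of the two theorems apply with $\Delta\equiv0$.} At time $t$ they communicate over a directed graph $\mathbb G(t)$ with a self-arc at every vertex, in which an arc $(j,i)$ lets $j$ send to $i$. Agent $i$ holds a convex function $f_i:\R^d\to\R$. The common objective is
\[
f(z)=\frac1n\sum_{i=1}^n f_i(z),
\]
which is assumed to have a minimizer $z^*$. All norms are Euclidean. We write $g\in\partial h(x)$, and call $g$ a subgradient, if
\begin{equation}\label{eq:sub}
h(x')\ge h(x)+g^\top(x'-x)\quad\text{for all }x'\in\R^d.
\end{equation}

Starting from $x_i(0)\in\R^d$ and $y_i(0)=1$, subgradient-push performs the updates
\begin{align}
x_i(t+1)&=\sum_{j=1}^n w_{ij}(t)\big[x_j(t)-\alpha(t)g_j(t)\big],\label{eq:x}\\
y_i(t+1)&=\sum_{j=1}^n w_{ij}(t)y_j(t),\label{eq:y}
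\end{align}
where $g_j(t)\in\partial f_j(z_j(t))$ and $z_j(t)=x_j(t)/y_j(t)$. The following condition on $W(t)=[w_{ij}(t)]$ is in force throughout.

\begin{assumption}\label{as:w}
Each $W(t)$ is column stochastic. For some $\beta>0$, $w_{ij}(t)\ge\beta$ if $(j,i)$ is an arc of $\mathbb G(t)$, and $w_{ij}(t)=0$ otherwise.
\end{assumption}

Decreasing $\beta$ if necessary, we take $\beta\le1/n$. The usual rule, in which each agent splits its mass equally among its out-neighbors, allows $\beta=1/n$. The self-arcs give $y_i(t)>0$, so $z_i(t)$ is well defined.

\begin{assumption}\label{as:step}
The stepsizes are positive and non-increasing, with $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.
\end{assumption}

\begin{definition}
The sequence $\{\mathbb G(t)\}$ is uniformly strongly connected, with window $L$, if every $L$ consecutive graphs have a strongly connected union.
\end{definition}

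Let $v(t)$ be any point in the convex hull of $z_1(t),\dots,z_n(t)$, and put
\[
\hat v(t)=\frac{\sum_{\tau=0}^t\alpha(\tau)v(\tau)}{\sum_{\tau=0}^t\alpha(\tau)}.
\]
This covers both cases treated in \cite{source}: the network average $\bar z(t)=\frac1n\sum_i z_i(t)$ and a single agent's estimate $z_k(t)$. For $v=\bar z$, the next statement is \cite[Theorem 1]{source}.

\begin{theorem}\label{thm:main}
Let $\{\mathbb G(t)\}$ be uniformly strongly connected, and let all $\|g_i(t)\|$ be bounded by one constant (independent of $T$ in part 2).
\begin{itemize}
\item[1)] Under Assumption~\ref{as:step}, $f(\hat v(t))\to f(z^*)$ as $t\to\infty$.
\item[2)] If $\alpha(t)=1/\sqrt T$ for $0\le t<T$, then
\[
f(\hat v(T-1))-f(z^*)=O(1/\sqrt T).
\]
\end{itemize}
\end{theorem}

The finite-time version involves the network constants
\[
m=(n-1)L,\qquad \kappa=m\beta^{-m},
\]
and two quantities determined at time zero,
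\begin{align*}
D&=\frac1n\sum_{i=1}^n\big(\|\bar z(0)-z_i(0)\|+\|v(0)-z_i(0)\|\big),\\
H&=\frac1n\sum_{i=1}^n\|x_i(0)-\alpha(0)g_i(0)\|.
\end{align*}

\begin{theorem}\label{thm:finite}
Let $\{\mathbb G(t)\}$ be uniformly strongly connected with window $L$. Suppose that, for all $i$ and $t$, $\|g_i(t)\|\le G$ and $f_i$ has a subgradient of norm at most $G$ at $v(t)$.
\begin{itemize}
\item[1)] For positive non-increasing stepsizes and all $t\ge0$,
\begin{align}
&\big[f(\hat v(t))-f(z^*)\big]\sum_{\tau=0}^t\alpha(\tau)\nonumber\\
&\le\frac12\|\bar z(0)-z^*\|^2+\frac{G^2}2\sum_{\tau=0}^t\alpha^2(\tau)\nonumber\\
&\quad+\alpha(0)GD+3AGH\sum_{\tau=0}^{t-1}\alpha(\tau)\lambda^\tau\nonumber\\
&\quad+3BG^2\sum_{\tau=0}^{t-1}\alpha(\tau)\big(\alpha(0)\lambda^{\tau/2}+\alpha(\lceil\tfrac\tau2\rceil)\big).\label{eq:vary}
\end{align}
\item[2)] If $\alpha(t)=1/\sqrt T$ for $0\le t<T$, then
\begin{align}
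&f(\hat v(T-1))-f(z^*)\le\frac{\|\bar z(0)-z^*\|^2+G^2}{2\sqrt T}\nonumber\\
&\qquad\qquad+\frac{GD}{T}+\frac{3AGH}{(1-\lambda)T}+\frac{3BG^2}{\sqrt T}.\label{eq:fixed}
\end{align}
\end{itemize}
In both bounds, $A=B=\kappa$ and $\lambda=1-1/\kappa$.
\end{theorem}

We keep separate names for $A$ and $B$ in order to compare with \cite{source}.

\begin{corollary}\label{cor:source}
Theorem~\ref{thm:finite} remains true with
\begin{equation}\label{eq:old}
A=\frac{8n}{\eta},\qquad B=\frac{8n}{\eta(1-\mu)},\qquad\lambda=\mu
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $\eta=\beta^{nL}$ and $\mu=(1-\beta^{nL})^{1/L}$;
\item[(b)] $\eta>0$ and $\mu\in(0,1)$ are any constants such that, for some numbers $\phi_i(t)$, all $i,j$, and all $t\ge s\ge0$, we have $y_i(t)\ge\eta$ and
\[
\big|[W(t)\cdots W(s)]_{ij}-\phi_i(t)\big|\le4\mu^{t-s}.
\]
\end{itemize}
\end{corollary}

Taking $v=\bar z$ and $v=z_k$ gives Theorems 2 and 3 of \cite{source}, respectively, with $24$ in place of $32$. Case (a) with $\beta=1/n$ gives the explicit constants stated there, and case (b) allows the constants of a particular graph sequence. Theorem~\ref{thm:finite} is considerably sharper than case (a). For $\beta=1/n$, the coefficient of $G^2/\sqrt T$ in the last term of \eqref{eq:fixed} is $3(n-1)L\,n^{(n-1)L}$, whereas the explicit constants of \cite{source} give at least $32n^{2nL+1}$.

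\begin{remark}
Two conditions that are implicit in the finite-time bounds of \cite{source} have been made explicit. Neither can be dropped.

First, $G$ bounds a subgradient at $v(t)$, which \cite{source} uses through its inequality (2). Take $n=2$, all weights $1/2$, $f_2(z)=\max\{z,0\}$, $f_1=Mf_2$, $x(0)=(0,1)$ and $\alpha(0)=1$, and select the subgradient $0$ at the origin. Then $|g_i(t)|\le1$ for all $i,t$, yet $f(\bar z(0))-f(0)=(M+1)/4$ is arbitrarily large. Theorem~\ref{thm:main} does not need this condition, and we prove it without.

Second, the constants depend on $\beta$. Take $n=2$, $w_{12}=w_{21}=\beta$, $f_1=0$, $f_2(z)=|z|$, $x(0)=(1,0)$ and $\alpha=1/\sqrt T$. Induction gives $|z_i(t)|\le1$, $z_1(t)\ge1-2\beta t$ and $|z_2(t)|\le\alpha+\beta t$. With $\beta=T^{-2}$ and $v=\bar z$, the error does not tend to zero as $T\to\infty$.
\hfill$\Box$
\end{remark}

\section{Analysis}

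Throughout this section, $\{\mathbb G(t)\}$ is uniformly strongly connected with window $L$. We first prove one estimate on the weight matrices and then apply it to the algorithm.

\subsection{Push-Sum}

For $s<0$, let $\mathbb G(s)$ be the complete graph and $W(s)=\frac1n\1\1^\top$, where $\1$ is the all-ones vector. This preserves the window $L$ and, since $\beta\le1/n$, Assumption~\ref{as:w}. Write $\Phi(t,s)=W(t-1)\cdots W(s)$ for $s<t$, and $\Phi(t,t)=I$. These matrices are column stochastic. We include the usual proof of the following classical fact.

\begin{lemma}\label{lem:pos}
For every integer $s$, all entries of $\Phi(s+m,s)$ are at least $\beta^m$.
\end{lemma}

{\em Proof of Lemma~\ref{lem:pos}:}
The support of column $j$ of $\Phi(\tau,s)$ is $\{j\}$ at $\tau=s$. Because of the self-arcs, it never shrinks as $\tau$ grows. Until it equals $\mathcal V$, some arc leaves it in every $L$ steps, and it gains a vertex. Hence $\Phi(s+m,s)$ is positive. Each entry is then a nonempty sum of products of $m$ weights, all at least $\beta$.
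\done

Fix an agent $i$ and a terminal time $t\ge0$. For $s\le t$, let $r(s)$ be row $i$ of $\Phi(t,s)$, and set
\begin{gather*}
\omega(s)=\max_j r_j(s)-\min_j r_j(s),\\
R(\sigma)=\sum_{s=0}^{\sigma}\omega(s),\qquad c=\frac{y_i(t)}n.
\end{gather*}
The point of the next result is the factor $c$ in its last bound.

\begin{proposition}\label{prop:key}
For $0\le\sigma\le t$ and all $j$,
\[
|r_j(\sigma)-c|\le\omega(\sigma),\qquad R(\sigma)\le\kappa\,(1-1/\kappa)^{t-\sigma}\,c.
\]
\end{proposition}

{\em Proof of Proposition~\ref{prop:key}:}
Let $a(s)=\min_j r_j(s)$. Since $r(s-1)=r(s)W(s-1)$, every entry of $r(s-1)$ is a convex combination of the entries of $r(s)$. The intervals $[a(s),a(s)+\omega(s)]$ are therefore nested, shrinking as $s$ decreases. By \eqref{eq:y}, $r(0)\1=y_i(t)$, so $r(s)=c\1^\top$ for $s<0$. Thus every interval contains $c$, which proves the first claim.

Next, $r(s-m)=r(s)\Phi(s,s-m)$. By Lemma~\ref{lem:pos}, each entry of this row is a convex combination that gives weight at least $\beta^m$ to a largest entry of $r(s)$. Hence
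\[
\beta^m\omega(s)\le a(s-m)-a(s).
\]
Summing over $0\le s\le\sigma$, the right side telescopes:
\[
\beta^mR(\sigma)\le\sum_{s=-m}^{-1}a(s)-\!\!\sum_{s=\sigma-m+1}^{\sigma}\!\!a(s)\le m\big(c-a(\sigma)\big).
\]
Now $c-a(\sigma)$ is at most $c$ and also at most $\omega(\sigma)$. The first bound gives $R(t)\le\kappa c$. The second gives $R(\sigma)\le\kappa\omega(\sigma)$, so that for $1\le\sigma\le t$,
\[
R(\sigma-1)=R(\sigma)-\omega(\sigma)\le(1-1/\kappa)R(\sigma).
\]
Iterating downward from $\sigma=t$ proves the second claim.
\done

\subsection{Subgradient-Push}

Let $\bar x(t)=\frac1n\sum_ix_i(t)$ and $\Delta(t)=\max_i\|z_i(t)-\bar x(t)\|$. Then $\bar x(0)=\bar z(0)$, and averaging \eqref{eq:x} over $i$ gives
\begin{equation}\label{eq:mean}
\bar x(t+1)=\bar x(t)-\frac{\alpha(t)}n\sum_{i=1}^ng_i(t).
\end{equation}

\begin{lemma}\label{lem:dis}
If the stepsizes are positive and non-increasing and all $\|g_i(t)\|\le G$, then, with $A,B,\lambda$ as in Theorem~\ref{thm:finite} and for all $t\ge0$,
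\begin{align*}
\Delta(t+1)&\le AH\lambda^t\\
&\quad+BG\min\big\{\alpha(0),\ \alpha(0)\lambda^{t/2}+\alpha(\lceil\tfrac t2\rceil)\big\}.
\end{align*}
\end{lemma}

{\em Proof of Lemma~\ref{lem:dis}:}
Apply Proposition~\ref{prop:key} to agent $i$ with terminal time $t+1$, so that $y_i(t+1)=nc$. For $0\le\sigma\le t$ it gives
\begin{equation}\label{eq:AB}
\omega(0)\le A\lambda^tc,\qquad R(\sigma)\le B\lambda^{t-\sigma}c.
\end{equation}
Put $u_j(0)=x_j(0)-\alpha(0)g_j(0)$ and $u_j(s)=-\alpha(s)g_j(s)$ for $s\ge1$. Unrolling \eqref{eq:x} and \eqref{eq:mean} yields
\[
z_i(t+1)-\bar x(t+1)=\sum_{s=0}^t\sum_{j=1}^n\Big(\frac{r_j(s)}{nc}-\frac1n\Big)u_j(s).
\]
Since $|r_j(s)-c|\le\omega(s)$, this vector has norm at most
\[
\frac Hc\,\omega(0)+\frac Gc\sum_{s=1}^t\alpha(s)\omega(s).
\]
The last sum is at most $\alpha(0)R(t)$. Splitting it at $t/2$ shows that it is also at most $\alpha(0)R(\lfloor t/2\rfloor)+\alpha(\lceil t/2\rceil)R(t)$. On substituting \eqref{eq:AB}, $c$ cancels and the lemma follows.
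\done

The finite-time bounds now follow from the standard subgradient calculation.

\medskip
{\em Proof of Theorem~\ref{thm:finite}:}
Let $V(\tau)=\|\bar x(\tau)-z^*\|^2$; quantities written without an argument are taken at time $\tau$. By \eqref{eq:sub} at $z_i$,
\[
g_i^\top(\bar x-z^*)\ge f_i(z_i)-f_i(z^*)-G\|\bar x-z_i\|.
\]
Expanding $V(\tau+1)$ by \eqref{eq:mean}, we obtain
\begin{align}
&V(\tau+1)\le V(\tau)+\alpha^2G^2\nonumber\\
&\qquad-\frac{2\alpha}n\sum_{i=1}^n\big[f_i(z_i)-f_i(z^*)-G\|\bar x-z_i\|\big].\label{eq:descent}
\end{align}
By \eqref{eq:sub} at $v$, we have $f_i(z_i)\ge f_i(v)-G\|v-z_i\|$. Therefore
\[
\alpha\big[f(v)-f(z^*)\big]\le\frac{V(\tau)-V(\tau+1)+\alpha^2G^2}2+\alpha GE,
\]
where $E=\frac1n\sum_i(\|\bar x-z_i\|+\|v-z_i\|)$. Here $E(0)=D$. Also $E\le3\Delta$, because $v$ and all the $z_i$ lie within distance $\Delta$ of $\bar x$. Sum over $0\le\tau\le t$, and use the convexity of $f$ and $\alpha(\tau+1)\le\alpha(\tau)$, to get
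\begin{align}
&\big[f(\hat v(t))-f(z^*)\big]\sum_{\tau=0}^t\alpha(\tau)\le\frac{V(0)}2+\frac{G^2}2\sum_{\tau=0}^t\alpha^2(\tau)\nonumber\\
&\qquad\qquad+\alpha(0)GD+3G\sum_{\tau=0}^{t-1}\alpha(\tau)\Delta(\tau+1).\label{eq:master}
\end{align}
Lemma~\ref{lem:dis}, with the second term of the minimum, gives \eqref{eq:vary}. For \eqref{eq:fixed}, take $t=T-1$ and the first term of the minimum, and note that $\sum\alpha(\tau)=\sqrt T$, $\sum\alpha^2(\tau)=1$ and $\sum\lambda^\tau\le1/(1-\lambda)$.
\done

For Theorem~\ref{thm:main} we must also show that a subgradient bound at $v(t)$ holds automatically.

\medskip
{\em Proof of Theorem~\ref{thm:main}:}
Let $G$ bound all $\|g_i(t)\|$. Below, ``bounded'' means bounded independently of $t$ and, in part 2, of $T>t$. In both parts $\alpha(0)$, $H$, $D$ and $\sum_{\tau\le t}\alpha^2(\tau)$ are bounded. Moreover,
\[
\sum_{\tau\le t}\alpha(\tau)\alpha(\lceil\tfrac\tau2\rceil)\le\sum_{\tau\le t}\alpha^2(\lceil\tfrac\tau2\rceil)\le2\sum_{\tau\le t}\alpha^2(\tau).
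\]
By Lemma~\ref{lem:dis}, $\Delta(t)$ and $\sum_{\tau<t}\alpha(\tau)\Delta(\tau+1)$ are bounded. Hence so is $\sum_{\tau\le t}\alpha(\tau)\Delta(\tau)$.

For finite convex functions on $\R^d$, the subdifferential of a sum is the sum of the subdifferentials, and subgradients are uniformly bounded on bounded sets \cite[Theorems 23.8 and 24.7]{rock}. The first fact provides $g_i^*\in\partial f_i(z^*)$ with $\sum_ig_i^*=0$. With $G^*=\max_i\|g_i^*\|$,
\[
\sum_i\big[f_i(z_i)-f_i(z^*)\big]\ge\sum_i(g_i^*)^\top(z_i-\bar x)\ge-nG^*\Delta.
\]
Inequality \eqref{eq:descent}, which used only $\|g_i\|\le G$, now gives
\[
V(\tau+1)\le V(\tau)+\alpha^2G^2+2(G+G^*)\alpha\Delta.
\]
Summing shows that $V$ is bounded, so all $z_i(t)$ and $v(t)$ lie in a fixed ball. By the second fact, the hypotheses of Theorem~\ref{thm:finite} hold after $G$ is enlarged to another constant. Thus \eqref{eq:master} applies, and its right side is bounded. Finally, $\sum_{\tau\le t}\alpha(\tau)$ tends to infinity in part 1, and equals $\sqrt T$ at $t=T-1$ in part 2.
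\done

It remains to recover the constants of \cite{source}.

\medskip
{\em Proof of Corollary~\ref{cor:source}:}
(a) Bernoulli's inequality gives $m\le n^L\le\beta^{-L}$. Hence $\kappa\le1/\eta$ and $1-1/\kappa\le1-\eta\le\mu$. The right sides of \eqref{eq:vary} and \eqref{eq:fixed} are non-decreasing in $A$, $B$ and $\lambda$, so the claim follows.

(b) The values of $A,B,\lambda$ enter the proof of Theorem~\ref{thm:finite} only through \eqref{eq:AB}. With terminal time $t+1$, the hypotheses give $c\ge\eta/n$ and $\omega(s)\le8\mu^{t-s}\le(8n/\eta)\mu^{t-s}c$ for $0\le s\le t$. Summing the geometric series gives \eqref{eq:AB} with the values \eqref{eq:old}.
\done

\section{Conclusion}

The $O(1/\sqrt T)$ rate of subgradient-push, together with its finite-time bounds for the network average and for each agent, follows from one telescoping estimate and the standard subgradient inequality. Measuring the spread of a row against the agent's own weight removes the need to bound that weight from below, and so removes one of the two exponential factors in the worst-case constant. Proposition~\ref{prop:key} concerns only the weight matrices, so it may also shorten the analysis of other methods built on push-sum.

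\end{document}
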